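\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Faster Real Polynomial Root-finding by Means of Local Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of arithmetic operations needed to approximate within
$2^{-b}$ the $r$ real roots of a real polynomial of degree $n$ whose nonreal
roots lie at distance at least $2^{-d}$ from the real axis. Pan's real
root-finder of 2014 uses $O((b+d)n\log n)$ operations, and his complex
root-finder uses $O(n\log^2n\,(\log^2n+\log(b+d)))$. For roots in the unit disc
and $r,2^d\le n^{1-\epsilon}$ we lower the cost to $O(n(d+\log b))$, and to
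$O(nd)$ if also $b\le n^{\epsilon/4}$. For an integer polynomial with
coefficients of at most $n^{1-\epsilon}$ bits we need no assumption on the
roots. We count, isolate and approximate its real roots in $O(n\log(nb))$
operations, whereas fast Sturm sequences take order of $n\log^2n$ operations
just to count them. The algorithms are deterministic, allow multiple and
clustered roots, and are analyzed in exact arithmetic.
\end{abstract}

\section{Introduction}

Let the polynomial
\begin{equation}\label{eqp}
p(x)=\sum_{i=0}^np_ix^i=p_n\prod_{j=1}^n(x-x_j),\qquad p_n\ne0,
\end{equation}
have real coefficients, and let $x_1,\dots,x_r$ be its real roots, repeated
according to multiplicity. The task is to approximate each of them within
$2^{-b}$. Pan \cite{P14} studied it in the common situation where $r$ is much
smaller than $n$. He measured the difficulty of an input by a number $d$ such
that
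\begin{equation}\label{eqgap}
|\Im x_j|\ge2^{-d}\qquad\text{for } j=r+1,\dots,n.
\end{equation}
His M\"obius iteration performs $O(b+d)$ steps on polynomials of degree $n$,
for a total of $O((b+d)n\log n)$ arithmetic operations. The later version with
Zhao \cite{PZ17} also spends order of $n\log n$ operations per step. The best
general bound known to us comes from approximating all complex roots
\cite{P02}, and it is
\begin{equation}\label{eqold}
O\bigl(n\log^2n\,(\log^2n+\log(b+d))\bigr).
\end{equation}
Merely counting the real roots by fast Sturm sequences takes $O(n\log^2n)$
operations \cite{LR01}.

We prove the following bounds for any fixed $\epsilon\in(0,1)$. In (a), (c) and
(d) we fix the scale by assuming that all roots lie in the unit disc.
\begin{itemize}
\item[(a)] If $r\le n^{1-\epsilon}$ and $2^d\le n^{1-\epsilon}$, then
\[O(n(d+\log b))\]
operations suffice, and $O(nd)$ suffice if also $b\le n^{\epsilon/4}$
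(Theorem~\ref{thmain}). Thus the factor $\log n$ of \cite{P14} disappears, and
$b$ is replaced by $\log b$.
\item[(b)] If $p$ has integer coefficients of at most $n^{1-\epsilon}$ bits,
then
\[O(n\log n+n\log b)\]
operations suffice, whatever $r$ and $d$ are. This includes isolating the real
roots and finding their multiplicities (Corollary~\ref{coint}).
Theorem~\ref{thheight} covers real coefficients of comparable size.
\item[(c)] If $r\le n^{1-\epsilon}$ and $d$ is arbitrary, then
$O(n(d\log n+\log b))$ operations suffice (Theorem~\ref{thany}).
\item[(d)] If $d$ is fixed, then the cost is nearly linear in
$(r+1)(b+\log n)$, which can be far less than $n$ (Theorem~\ref{thfixed}).
\end{itemize}
Bounds (a) and (b) are smaller than (\ref{eqold}) by a factor of order at least
$\log^2n$ for every $b$, and at least $\log^3n$ for $b=n^{O(1)}$. Their term
$n\log b$ is what Newton's iteration costs for one simple root from a good
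initial point. Here it pays for all real roots together.

The savings come from never transforming $p$ itself. In (a) and (b) we only
reduce $p$ and $p'$ modulo polynomials of much smaller degree. First we cover
the real segment by small discs. In each disc, rational interpolation of $p'/p$
yields a local factor of $p$. This step needs an upper bound on the number of
nearby roots, but no gap between them and the other roots. Then we refine all
local factors together by an iteration whose order of convergence is a power of
$n$. A step costs $O(n\log n)$ operations and does the work of order of
$\log n$ Newton steps. For the bound $O(nd)$ we place the interpolation nodes on
circles centered at the origin, where evaluation is especially cheap.

Several ingredients have earlier sources. Delves and Lyness \cite{DL67} and
Sch\"onhage \cite{S82} recover a factor from contour integrals of $p'/p$. The
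work closest to ours is Pan's development of this method for discs and segments
isolated from the other roots \cite{P18,P23}. Quadrature around $[-1,1]$
combined with fast multipoint evaluation already costs only $O(n\log n)$ while
the \emph{product} $2^drb$ stays well below $n$. Our bounds restrict $r$ and
$2^d$ separately, allow any $b$, and in (b) require no isolation. Rational
interpolation is used for locating zeros in \cite{AKT14,BNZ25}, and our error
estimate adapts the proof of the Nuttall--Pommerenke theorem \cite{Po73}. Our
refinement applies a rational filter, as contour eigen-solvers do \cite{SS03},
but rebuilds the filter from the current factor. The factor iterations of
\cite{S82,K98} are Newton-type iterations of bounded order. The covering in (b)
is a real-line variant of the one of Moroz \cite{M21}. The idea behind (d), that
a root-free strip lets a few coefficients determine distant behavior, is that of
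Barvinok's interpolation method \cite{B16}.

Throughout, a ``flop'' is an exact arithmetic operation or a comparison of real
numbers, and the roots of unity used by FFT are available. We charge
$O(n\log n)$ flops for an FFT. The transform announced in \cite{O26} saves a
factor of $(\log n)^{10^{-13}}$, which is too small to affect the comparisons
above. The integers $b\ge2$ and $d\ge1$ are part of the input. Logarithms are
binary, $D(c,\rho)=\{x:|x-c|\le\rho\}$, and $\|\sum_iu_ix^i\|=\sum_i|u_i|$.
Roots are counted with multiplicity. Implied constants may depend on $\epsilon$.
We assume that $n$ exceeds a suitable constant, since (\ref{eqold}) covers
bounded $n$.

\section{Some Auxiliary Results on Polynomials}\label{s2}

\subsection{Fast Arithmetic and Complex Root-finding}

\begin{theorem}\label{tharith} ({\em Polynomial Arithmetic}, cf.
\cite[Chapters 5, 8--11]{GG13}, \cite{P01}.)
Let $N\ge2$, and let all polynomials below have degree $O(N)$.

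(i) $O(N\log N)$ flops suffice for multiplication, for division with remainder,
for a substitution $x\to c+\rho x$, and for $N$ terms of the reciprocal,
logarithm or exponential of a power series.

(ii) $O(N\log^2N)$ flops suffice for multiplying a family of polynomials of
total degree $N$, for reducing a polynomial modulo each of them, for
interpolation, and for modular inversion.

(iii) Given $N$ distinct points $y_l$, values $u_l$ and an integer $0\le m<N$,
$O(N\log^2N)$ flops suffice to find polynomials $A$ and $B\ne0$ with
$\deg A<N-m$, $\deg B\le m$ and $A(y_l)=u_lB(y_l)$ for all $l$.
\end{theorem}

\begin{theorem}\label{thred} ({\em Reduction of a Long Polynomial.})

(i) The remainders of $p$ modulo nonconstant polynomials of total degree $N$
can be computed in $O(n\log(2N)+N\log^2(2N))$ flops.

(ii) Let $q$ be a power of two and $\omega=\exp(2\pi\sqrt{-1}/q)$. Given
$c_1,\dots,c_h$, the $hq$ values $p(c_i\omega^l)$ can be computed in
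$O(n\log(2h)+hq\log^2(2hq))$ flops.
\end{theorem}

\begin{proof}
(i) Let $W$ be the product of the moduli. Horner's rule in $x^N$ computes
$p\bmod W$ by $O(1+n/N)$ divisions of polynomials of degree less than $2N$. Then
apply Theorem~\ref{tharith}(ii).

(ii) Write $p(x)=\sum_{k<q}x^kP_k(x^q)$, where $\deg P_k\le n/q$. By (i), all
values $P_k(c_i^q)$ cost $O(n\log(2h)+qh\log^2(2h))$ flops. For each $i$, finish
by an FFT of the vector $(c_i^kP_k(c_i^q))_{k<q}$.
\end{proof}

\begin{theorem}\label{thpan} ({\em Complex Root-finding},
\cite[Section 2.1]{P02}.)
Let $\beta\ge2$, and let a polynomial of degree $m\ge1$ have all its roots in
$D(0,1)$. They can be approximated within $2^{-\beta}$ in
$O(m\log^2(2m)\,(\log^2(2m)+\log\beta))$ flops.
\end{theorem}

By scaling, the same bound holds for roots in $D(0,2^{O(\beta)})$.

\subsection{Perturbation and Distribution of the Roots}

\begin{theorem}\label{thpert} ({\em From Power Sums to Roots.})
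Let $f$ be monic of degree $\mu\ge1$, with all roots in $D(0,2)$, and let $s_k$
be the sum of their $k$th powers.

(i) Suppose $|\sigma_k-s_k|\le\theta\le1/\mu$ for $k=1,\dots,\mu$. The monic
polynomial $\tilde f$ of degree $\mu$ with power sums
$\sigma_1,\dots,\sigma_\mu$ can be computed in $O(\mu\log(2\mu))$ flops, and
$\|\tilde f-f\|\le6^\mu\theta$.

(ii) Let $\tilde f$ be monic of degree $\mu$ with
$\|\tilde f-f\|<(\theta/(6\mu))^\mu$, where $0<\theta\le1$. Then the roots of
$f$ and $\tilde f$ can be matched within the distance $\theta$.
\end{theorem}

\begin{proof}
(i) We have $x^\mu\tilde f(1/x)\equiv\exp(-\sum_{k=1}^{\mu}\sigma_kx^k/k)$
modulo $x^{\mu+1}$, and likewise for $f$. This gives the cost. It also gives
$x^\mu\tilde f(1/x)\equiv x^\mu f(1/x)e^{E}$ for a polynomial $E$ with
$\|E\|\le\mu\theta\le1$. Hence
$\|\tilde f-f\|\le\|f\|(e^{\mu\theta}-1)\le3^\mu\cdot2\mu\theta\le6^\mu\theta$.

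(ii) Take the union of the discs of radius $\theta/(2\mu)$ about the roots of
$f$. It lies in $D(0,3)$, and on its boundary
$|f|\ge(\theta/(2\mu))^\mu>3^\mu\|\tilde f-f\|\ge|\tilde f-f|$. By Rouch\'e's
theorem each component contains equally many roots of $f$ and $\tilde f$. A
component has diameter at most $\theta$.
\end{proof}

\begin{theorem}\label{thdist} ({\em Three Classical Estimates.})
Let $p_0p_n\ne0$ and $\|p\|\le2^\tau\min\{|p_0|,|p_n|\}$.

(i) For $0<\delta<1$, the disc $D(0,1-\delta)$ contains at most $\tau/\delta$
roots.

(ii) A sector of angle $\alpha$ with vertex $0$ contains at most
$\alpha n/(2\pi)+16\sqrt{n\tau}$ roots.

(iii) If $p$ has integer coefficients and $\|p\|\le2^\tau$, then distinct roots
differ by at least $2^{-n(\tau+\log n)}$.
\end{theorem}

\begin{proof}
Jensen's formula gives $\sum_{|x_j|<1}\ln(1/|x_j|)\le\ln(\|p\|/|p_0|)\le\tau$,
which implies (i). Part (ii) is the Erd\H{o}s--Tur\'an inequality \cite{ET50}.
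By \cite{M64}, the roots of a square-free integer polynomial of degree $k\ge2$
and Mahler measure at most $2^\tau$ differ by more than
$k^{-(k+2)/2}2^{-\tau(k-1)}$. Apply this to the primitive square-free part of
$p$ to obtain (iii).
\end{proof}

\section{Local Factors and Root-finding in a Family of Discs}\label{s3}

In this section $p$ may have complex coefficients.

\subsection{Splitting Out a Factor without an Isolation Assumption}

The following algorithm finds its own splitting circle. It uses an absolute
integer constant $\kappa\ge1$, chosen in the proof of Theorem~\ref{thloc}.

\begin{algorithm}\label{algloc} A local factor by rational interpolation.

\smallskip\noindent\textsc{Input:} positive integers $m$ and $\beta$ such that
$D(0,8)$ contains at most $m$ roots of $p$, and the values of $p$ and $p'$ at
any $J+m$ distinct points of $D(0,1)$, where
$J=\beta+\kappa\,(m\lceil\log(2m)\rceil+\lceil\log n\rceil)$.

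\smallskip\noindent\textsc{Output:} a radius $t\in(1,2)$ such that $p$ has no
roots in the annulus $\bigl||x|-t\bigr|\le\eta$, where $\eta=1/(6m+12)$; the
degree $\mu$ of the monic factor $f$ formed by the roots of $p$ in $D(0,t)$; and
a monic $\tilde f$ of degree $\mu$ with $\|\tilde f-f\|\le2^{-\beta}$.

\smallskip\noindent\textsc{Computations:}
\begin{enumerate}
\item Keep $J$ input points $y_l$ that are not roots of $p$. Find $A$ and
$B\ne0$ with $\deg A<J-m$, $\deg B\le m$ and $A(y_l)=B(y_l)p'(y_l)/p(y_l)$.
Divide $A$ and $B$ by a coefficient of $B$ of the largest modulus.
\item Compute approximations $z_0,\dots,z_m$ to the roots of $B+2^{-J}x^{m+1}$,
so close that $\widehat B=2^{-J}\prod_l(x-z_l)$ satisfies
$\|\widehat B-B\|\le2^{1-J}$.
\item Cut $(1,2)$ into $m+2$ open intervals of length $6\eta$. Let $t$ be the
midpoint of one that contains no $|z_l|$.
\item For $k=0,\dots,m$ compute the sum $\sigma_k$ of the residues of
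$x^kA/\widehat B$ in $D(0,t)$. Let $\mu$ be the integer nearest to $\sigma_0$.
Let $\tilde f$ be the monic polynomial of degree $\mu$ with power sums
$\sigma_1,\dots,\sigma_\mu$ (so $\tilde f=1$ if $\mu=0$).
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thloc} ({\em Computing a Local Factor.})
Algorithm~\ref{algloc} is correct and uses $O(J\log^2J+m\log^4J)$ flops.
\end{theorem}

\begin{proof}
\emph{The interpolation error.} Let $u$ be the monic factor formed by the roots
of $p$ in $D(0,8)$, so that $\deg u\le m$. Then $p'/p=u'/u+\psi$, where $\psi$
is holomorphic on $D(0,7)$ and $|\psi|\le n$ there. Hence $G=up'/p=u'+u\psi$ is
holomorphic on $D(0,7)$, with
\[|G|\le m15^{m-1}+n15^m\le2n16^m.\]
The polynomial $uA$ has degree less than $J$ and agrees with $BG$ at the nodes
$y_l$. Write $w(x)=\prod_l(x-y_l)$. For $|x|\le2$, Hermite's remainder formula
gives
\[B(x)G(x)-u(x)A(x)=\frac1{2\pi\sqrt{-1}}\oint_{|y|=7}
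\frac{w(x)}{w(y)}\,\frac{B(y)G(y)}{y-x}\,dy.\]
Here $|w(x)/w(y)|\le(3/6)^J$, $|B(y)|\le7^{m+1}/6$ and $|y-x|\ge5$. So the left
side has modulus at most $4n112^m2^{-J}$. Replacing $B$ by $\widehat B$ changes
it by at most $2^{1-J}2^{m+1}\cdot2n16^m\le4n112^m2^{-J}$. Therefore
\begin{equation}\label{eqres}
|\widehat BG-uA|\le8n112^m2^{-J}\qquad\text{on } D(0,2).
\end{equation}

\emph{Two good circles.} Cut each of the intervals $(t-2\eta,t-\eta)$ and
$(t+\eta,t+2\eta)$ into $m+1$ equal open parts. In each interval some part
contains the modulus of no root of $u$. The midpoints of these two parts are the
radii of circles $\Gamma_-$ and $\Gamma_+$ centered at $0$. They lie in $D(0,2)$
and serve only for the proof.

For $x\in\Gamma_\pm$ we have $|u(x)|\ge(\eta/(2m+2))^m$ and $|x-z_l|\ge\eta$.
Thus $1+|z_l|\le3+|x-z_l|\le(4/\eta)|x-z_l|$. Since
$1/2\le\|\widehat B\|\le2^{-J}\prod_l(1+|z_l|)$, it follows that
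$|\widehat B(x)|\ge(\eta/4)^{m+1}/2$. Dividing (\ref{eqres}) by
$|u\widehat B|$, we obtain on $\Gamma_\pm$
\[\Bigl|\frac{p'}p-\frac A{\widehat B}\Bigr|\le
16n112^m\Bigl(\frac{2m+2}\eta\Bigr)^m\Bigl(\frac4\eta\Bigr)^{m+1}2^{-J}
=n(2m)^{O(m)}2^{-J}.\]
Choose the constant $\kappa$ so that this is at most $2^{-\beta}12^{-m-1}$.

\emph{The factor.} No $z_l$ lies on or between the two circles. So the integral
of $x^kA/\widehat B$ over either circle is $2\pi\sqrt{-1}\,\sigma_k$. By the
last estimate, for $0\le k\le m$ the $k$th power sum of the roots of $p$ inside
either circle differs from $\sigma_k$ by at most
\[2^{k+1}2^{-\beta}12^{-m-1}\le2^{-\beta}6^{-m-1}<1/2.\]
For $k=0$ this shows that both circles enclose exactly $\mu$ roots. Hence no
root lies between them, and the claimed annulus is root-free. For
$k=1,\dots,\mu$, Theorem~\ref{thpert}(i) gives $\|\tilde f-f\|\le2^{-\beta}$.

\emph{The cost.} Stage 1 is Theorem~\ref{tharith}(iii). The roots at Stage 2
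have moduli at most $1+2^J$, so errors $2^{-O(mJ)}$ are small enough. By
Theorem~\ref{thpan} this takes $O(m\log^4J)$ flops. Stage 3 sorts the numbers
$|z_l|^2$. At Stage 4 write $\widehat B=B_-B_+$, where $B_-$ collects the $z_l$
in $D(0,t)$. If there are none, then all $\sigma_k$ vanish. Otherwise compute
$A_-=AB_+^{-1}\bmod B_-$ and expand $A_-/B_-=\sum_{k\ge0}\sigma_kx^{-k-1}$.
Theorem~\ref{tharith} covers these operations.
\end{proof}

\subsection{Sums of a Rational Function over the Roots}

A sum over the roots of $p$ is a trace in the algebra of polynomials modulo $p$.
The residue theorem moves its computation to a smaller algebra.

\begin{theorem}\label{thtrace} ({\em Exchanging the Moduli.})
Let $w$ have degree $N\ge2$ and be coprime to $p$, and let $U=p'p^{-1}\bmod w$.
For $0\le k<N$, the sum $-\sum_{j=1}^nx_j^k/w(x_j)$ is the coefficient of
$x^{-k-1}$ in the expansion of $U/w$ at infinity. Given $p\bmod w$ and
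$p'\bmod w$, all these sums can be computed in $O(N\log^2N)$ flops.
\end{theorem}

\begin{proof}
The function $x^kp'/(pw)$ is $O(x^{-2})$ at infinity, so its residues add up to
zero. Those at the roots of $p$ add up to $\sum_jx_j^k/w(x_j)$. Those at the
roots of $w$ equal the residues of $x^kU/w$, whose sum is the stated
coefficient. The cost follows from Theorem~\ref{tharith}.
\end{proof}

\subsection{Refinement of a Factor with an Arbitrary Order of Convergence}

An approximate factor $\tilde f$ is very small at the roots of $f$ and much
larger at the other roots of $p$. A power of $\tilde f$ widens this contrast.

\begin{theorem}\label{thref} ({\em A Refinement Step of Order $K$.})
Let $f$ be a monic factor of $p$ of degree $\mu\ge1$, with all roots in
$D(0,2)$. Suppose that $0<\gamma\le1$ and
\begin{equation}\label{eqsep}
|f(\xi)|\ge\gamma\max\{1,|\xi|\}^\mu\qquad\text{for every root $\xi$ of } p/f.
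\end{equation}
Let $\tilde f$ be monic of degree $\mu$, where
\[\|\tilde f-f\|\le2^{-4\beta}\quad\text{and}\quad2^\beta\ge2n12^\mu/\gamma.\]
For an integer $K\ge2$ put $\lambda=2^{-2\beta}$ and
$w=\tilde f^{5K}-\lambda^{5K}$. Then $w$ is coprime to $p$, and the monic
polynomial $f^*$ of degree $\mu$ with the power sums
\[\sigma_k=-\lambda^{5K}\sum_{j=1}^n\frac{x_j^k}{w(x_j)},\qquad k=1,\dots,\mu,\]
satisfies $\|f^*-f\|\le2^{-4K\beta}$.
\end{theorem}

\begin{proof}
At a root of $f$ we have $|\tilde f|\le2^{\mu-4\beta}$, so
$|\tilde f/\lambda|\le2^{-\beta}$. At a root $\xi$ of $p/f$,
\[|\tilde f(\xi)|\ge(\gamma-2^{-4\beta})\max\{1,|\xi|\}^\mu
\ge2^{-\beta}\max\{1,|\xi|\}^\mu,\]
so $|\lambda/\tilde f(\xi)|\le2^{-\beta}\max\{1,|\xi|\}^{-\mu}$. In particular,
$w$ vanishes at no root of $p$.

Put $R=-\lambda^{5K}/w=1/(1-(\tilde f/\lambda)^{5K})$. Then
$|R-1|\le2^{1-5K\beta}$ at the roots of $f$. At the other roots,
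$|\xi^kR(\xi)|\le2^{1-5K\beta}$ for $k\le\mu$. Thus $\sigma_k$ differs from the
$k$th power sum of $f$ by at most $2n2^\mu2^{-5K\beta}$.
Theorem~\ref{thpert}(i) gives
$\|f^*-f\|\le2n12^\mu2^{-5K\beta}\le2^{-4K\beta}$.
\end{proof}

The step can be repeated with $K\beta$ in place of $\beta$. It assumes nothing
about the distances between the roots of $f$.

\subsection{Concurrent Root-finding in Many Discs}

For $1\le M\le n/\log^3n$ write
\begin{equation}\label{eqF}
F(n,M,b)=n\log n\,\Bigl(1+\frac{\log b}{\log(n/M)}\Bigr).
\end{equation}
If $M\le n^{1-\epsilon}$, then $F(n,M,b)=O(n\log n+n\log b)$. Adding $O(\log n)$
to $b$ changes $F$ by at most a constant factor, because
$\log(n/M)\ge3\log\log n$.

\begin{algorithm}\label{algdiscs} Root-finding in a family of discs.

\smallskip\noindent\textsc{Input:} the coefficients of $p$, the numbers $b$ and
$M$, discs $D(c_i,\rho_i)$ with $0<\rho_i\le1$, and positive integers $m_i$, for
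$i=1,\dots,h$. We require that $D(c_i,8\rho_i)$ contain at most $m_i$ roots and
that $\sum_im_i=O(M)$.

\smallskip\noindent\textsc{Output:} for each $i$, a disc
$\Delta_i=D(c_i,t_i\rho_i)$ with $1<t_i<2$, and approximations within $2^{-b}$
to all roots in $\Delta_i$. The boundary of $\Delta_i$ lies at distance more
than $\eta_i\rho_i$ from every root, where $\eta_i=1/(6m_i+12)$.

\smallskip\noindent\textsc{Computations:}
\begin{enumerate}
\item Put $\beta_i=\lceil\log(2n)\rceil+m_i\lceil\log(12/\eta_i)\rceil$. Apply
Algorithm~\ref{algloc} to $p(c_i+\rho_ix)$, with $m=m_i$, $\beta=4\beta_i$ and
equally spaced points of $[0,1]$. This gives $t_i$ and an approximation to a
factor $f_i$ of degree $\mu_i\le m_i$.
\item Put $K=\lceil\sqrt{n/M}\,\rceil$. Perform $\lceil\log b/\log K\rceil$
rounds. In each round apply the step of Theorem~\ref{thref} to all factors with
$\mu_i>0$.
\item Approximate the roots of the resulting polynomials within $2^{-b-1}$ by
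Theorem~\ref{thpan}, and apply the maps $x\to c_i+\rho_ix$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thdiscs} ({\em The Cost for a Family of Discs.})
Algorithm~\ref{algdiscs} is correct and uses $O(F(n,M,b))$ flops.
\end{theorem}

\begin{proof}
Let $z$ be a root of $f_i$ and $\xi$ a root of $p(c_i+\rho_ix)/f_i(x)$. Then
$|z|<t_i-\eta_i$ and $|\xi|>t_i+\eta_i>1$. Hence
$|\xi-z|\ge2\eta_i|\xi|/(t_i+\eta_i)\ge\eta_i|\xi|$, and (\ref{eqsep}) holds
with $\gamma=\eta_i^{m_i}$. So Theorem~\ref{thref} applies, starting from
$\beta=\beta_i$. After Stage 2 the error in $f_i$ is at most
$2^{-4b\beta_i}<(2^{-b-1}/(6\mu_i))^{\mu_i}$. Correctness now follows from
Theorem~\ref{thpert}(ii).

Stage 1 needs the values of $p$ and $p'$ at $O(m_i\log n)$ points of the $i$th
disc, that is, at $O(M\log n)$ points overall. They cost $O(n\log n)$ flops by
Theorem~\ref{thred}(i). The rest of the stage costs $O(M\log^4n)=O(n\log n)$ by
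Theorem~\ref{thloc}.

In a round of Stage 2, the polynomials $w_i$ of Theorem~\ref{thref} have total
degree
\[N=O(KM)=O(\sqrt{nM})=O(n/\log^{3/2}n).\]
We do not compute the coefficients of $p(c_i+\rho_ix)$. Instead we reduce $p$
and $p'$ modulo all polynomials $w_i((x-c_i)/\rho_i)$ at once, and change the
variable in the remainders. Then we apply Theorems~\ref{thtrace} and
\ref{thpert}(i). The next value of $\lambda$ is the $K$th power of the current
one. Thus a round costs $O(n\log n+N\log^2N)=O(n\log n)$ flops, and there are
$O(1+\log b/\log(n/M))$ rounds.

Stage 3 costs $O(M\log^2n\,(\log^2n+\log b))=O(n\log n+n\log b/\log n)$.
\end{proof}

\section{Real Root-finders and Their Cost}\label{s4}

\subsection{Selecting the Real Roots}\label{ssel}

Assume (\ref{eqgap}). Suppose the discs $D(c_i,\rho_i)$ have real centers in
$[-1,1]$, cover this segment, and have radii $\rho_i\ge n^{-O(1)}$. The
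intervals $I_i=\Delta_i\cap\mathbb R$ then form an interval $I\supset[-1,1]$.
We turn the output of Algorithm~\ref{algdiscs} into a list of the real roots in
$I$ as follows.

Use an accuracy $b'=b+d+O(\log n)$, so that all errors are less than $2^{-b}$,
than $2^{-d-1}$ and than every $\eta_i\rho_i$. An approximation then belongs to
a real root exactly if its imaginary part is less than $2^{-d-1}$ in modulus.
Keep the real parts of such approximations. Each of them lies on the same side
of every endpoint of every $I_i$ as the root that it approximates.

Sort the intervals by their left endpoints. From the list for $I_i$ keep only
the points to the right of all preceding intervals. Every real root in $I$ is
now listed, with its multiplicity, for the first interval containing it and for
no other. This \emph{selection} costs $O(h\log h+\sum_im_i)$ flops.

\subsection{Removing the Factor of $\log n$}

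\begin{theorem}\label{thmain} ({\em The Main Bound.})
Suppose that (\ref{eqgap}) holds and that the real roots of $p$ lie in $[-1,1]$.

(i) Given $M$ with $\max\{r,2^d\}\le M\le n/\log^3n$, the real roots can be
approximated within $2^{-b}$ in $O(F(n,M,b))$ flops.

(ii) If $\max\{r,2^d\}\le n^{1-\epsilon}$, then $O(n(d+\log b))$ flops suffice.

(iii) If in addition $b\le n^{\epsilon/4}$, then $O(nd)$ flops suffice.
\end{theorem}

\begin{proof}
Let $\rho=2^{-d-4}$, and let $c_1,\dots,c_h$ be the $h=2^{d+4}$ odd multiples of
$\rho$ in $(-1,1)$. The discs $D(c_i,\rho)$ cover $[-1,1]$. Every nonreal root
lies at distance at least $16\rho$ from every $c_i$.

(i) We need bounds $m_i$ whose sum is $O(r+2^d)$. Put $L=2\lceil\log n\rceil$
and
\[R_i(x)=\frac1{1+((x-c_i)/(8\rho))^L},\qquad\nu_i=\sum_{j=1}^nR_i(x_j).\]
If $|x-c_i|\ge16\rho$, then $|R_i(x)|\le1/(2^L-1)\le1/n$. For real $x$ we have
$0<R_i(x)\le1$, and $R_i(x)\ge1/2$ if also $|x-c_i|\le8\rho$. So $\nu_i$ is
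finite, and it is real by conjugate symmetry. Let $N_i$ and $N_i'$ be the
numbers of real roots in $D(c_i,8\rho)$ and $D(c_i,16\rho)$. Then
\[N_i/2-1\le\nu_i\le N_i'+1\qquad\text{and}\qquad\sum_iN_i'\le17r.\]
Hence the integers $m_i=\lceil2\nu_i\rceil+3$ exceed $N_i$ and have the sum
$O(r+2^d)=O(M)$.

The denominators of the $R_i$ have total degree $O(M\log n)$. By
Theorems~\ref{thred}(i) and \ref{thtrace}, all $\nu_i$ cost $O(n\log n)$ flops.
We round them by binary search. Now apply Algorithm~\ref{algdiscs} and the
selection. Since $d\le\log n$, we have $b'=b+O(\log n)$, and (i) follows.

(ii) and (iii). First suppose that both $2^d$ and $b$ are at most
$n^{\epsilon/4}$. We show that $O(nd)$ flops suffice. Take all $m_i$ equal to
$m=\lceil n^{1-\epsilon}\rceil$. Apply Algorithm~\ref{algloc} to each
$p(c_i+\rho x)$ with $\beta=m(b'+2+\lceil\log(6m)\rceil)$. By
Theorem~\ref{thpert}(ii), this accuracy lets us pass directly to Stage 3 of
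Algorithm~\ref{algdiscs}, with $b'$ in place of $b$, and then to the selection.
Here
\[J=O(m(b+\log n))=O(n^{1-3\epsilon/4}).\]
All work other than evaluating $p$ and $p'$ costs $O(hJ\log^4n)=o(n)$ flops.

We are free to choose the nodes. Let $q$ be the least power of two with
$q\ge7(J+m)/\rho$, and let $\omega=\exp(2\pi\sqrt{-1}/q)$. The points
\[c_i\omega^l,\qquad0\le l<J+m,\]
are distinct because $c_i\ne0$. They lie in $D(c_i,\rho)$ because
$|c_i\omega^l-c_i|\le2\pi l/q\le\rho$. Moreover
$hq=O(4^dJ)=O(n^{1-\epsilon/4})$. By Theorem~\ref{thred}(ii), the values of $p$
and $p'$ at all these points cost $O(n\log h)+o(n)=O(nd)$ flops.

In the remaining case $d+\log b>(\epsilon/4)\log n$. Part (i) with
$M=n^{1-\epsilon}$ gives the cost $O(n\log n+n\log b)=O(n(d+\log b))$. This is
$O(nd)$ if $b\le n^{\epsilon/4}<2^d$.
\end{proof}

\begin{remark} (Nearly Real Roots.)
Suppose the real roots lie in $[-1,1]$, and at most $r_+\ge1$ roots, real or
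not, lie within a distance $\delta\le1$ of this segment. Use $O(1/\delta)$ discs
of radius $\delta/8$, with all $m_i=r_+$. If $r_+/\delta\le n^{1-\epsilon}$,
then Theorem~\ref{thdiscs} and the selection give the cost
$O(n\log n+n\log(b+d))$, for any $d$.
\end{remark}

\subsection{Polynomials with Coefficients of Moderate Size}

If the coefficients are not too large, then few roots can lie near the real
axis. This supplies the bounds $m_i$ with no restriction on $r$ or $d$.

\begin{theorem}\label{thheight} ({\em A Bound in Terms of the Coefficients.})
Assume (\ref{eqgap}). Let $p_0p_n\ne0$ and $\|p\|\le2^\tau\min\{|p_0|,|p_n|\}$,
where $1\le\tau\le n/\log^6n$. Then all real roots can be approximated within
$2^{-b}$ in $O(F(n,\sqrt{n\tau},b+d+\tau))$ flops. For $\tau\le n^{1-\epsilon}$
this is
\[O(n\log n+n\log(b+d)).\]
\end{theorem}

\begin{proof}
Let $\delta_0$ be a power of two within a factor of $2$ from $\sqrt{\tau/n}$.
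Take the two discs $D(\pm1,\delta_0)$. Their eightfold dilations lie in sectors
of angle $O(\delta_0)$. By Theorem~\ref{thdist}(ii), they contain
$O(\sqrt{n\tau})$ roots.

For $\delta=\delta_0,2\delta_0,\dots,1/2$, cover each of the two segments
$\pm[1-2\delta,1-\delta]$ by eight discs of radius $\delta/16$ centered on it.
The eightfold dilation of such a disc lies in $D(0,1-\delta/2)$. By
Theorem~\ref{thdist}(i), it contains at most $2\tau/\delta$ roots.

Together the discs cover $[-1,1]$, and these explicit bounds give
\[\sum_im_i=O(\sqrt{n\tau}+\tau/\delta_0)=O(\sqrt{n\tau}).\]
Apply Algorithm~\ref{algdiscs} with $M=\sqrt{n\tau}$, and then the selection.
We obtain the real roots in an interval $I\supset[-1,1]$ whose endpoints lie at
distance at least $n^{-O(1)}$ from all roots.

The reverse polynomial $x^np(1/x)$ satisfies the same assumption on the
coefficients. Since $|x_j|\le2^\tau$ for all $j$, it satisfies (\ref{eqgap})
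with $d+2\tau$ in place of $d$. Inverting a close approximation to one of its
roots multiplies the error by at most $2^{2\tau+1}$. Repeat the computation for
this polynomial with an accuracy of order $b+d+\tau+\log n$. Invert the results
and keep those outside $I$. They approximate precisely the remaining real roots
of $p$.
\end{proof}

\begin{corollary}\label{coint} ({\em Integer Polynomials.})
Let $p$ have integer coefficients of at most $n^{1-\epsilon}$ bits. Then
$O(n\log n+n\log b)$ flops suffice to find the number of its distinct real
roots, their multiplicities, and disjoint isolating intervals of length at most
$2^{-b}$.
\end{corollary}

\begin{proof}
We have $\|p\|\le2^\tau$ for some $\tau=O(n^{1-\epsilon})$. Remove the roots at
$0$, and let $n'$ be the remaining degree. Put
$d=\lceil n(\tau+\log n)\rceil+1$. By Theorem~\ref{thdist}(iii), distinct
nonzero roots differ by at least $2^{1-d}$. Their moduli are at least
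$2^{-\tau}\ge2^{1-d}$. Applying the separation bound to conjugate pairs gives
(\ref{eqgap}), and $\log d=O(\log n)$.

Approximate the real roots within $2^{-b-d-2}$. If $n'\ge n^{1-\epsilon/2}$,
use Theorem~\ref{thheight} with $\epsilon/2$ in place of $\epsilon$. Otherwise
use Theorem~\ref{thpan} and discard the nonreal roots. Both cases cost
$O(n\log n+n\log b)$ flops. Two approximations belong to the same root exactly
if they differ by less than $2^{-d}$. Sorting them gives the multiplicities and
the intervals.
\end{proof}

\subsection{Nonreal Roots Arbitrarily Close to the Real Axis}

For any $d$ and any size of the coefficients, the accuracy $b$ still contributes
only $O(n\log b)$ flops. To start the refinement we iterate modulo $p$, as in
\cite{P14}.

\begin{theorem}\label{thany} ({\em Arbitrary $d$.})
Suppose that (\ref{eqgap}) holds, that all roots lie in $D(0,1)$, and that
$r\le n^{1-\epsilon}$. Then the real roots can be approximated within $2^{-b}$
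in
\[O\bigl(n\log b+n\log n\cdot\min\{d,\ \log^3n+\log n\log d\}\bigr)\]
flops.
\end{theorem}

\begin{proof}
By Theorem~\ref{thmain}(ii) we may assume that $2^d>n^{1-\epsilon}$, so that
$\log n=O(d)$. The factor $v=\prod_{j\le r}(x-x_j)$ satisfies (\ref{eqsep}) with
$\gamma=2^{-dr}$. Put $\beta=n(d+5)$, so that $2^\beta\ge2n12^r/\gamma$. Suppose
we know $r$ and a monic $\tilde v$ of degree $r$ with
$\|\tilde v-v\|\le2^{-4\beta}$. If $r=0$, we are done. Otherwise
$4b\beta>r(b+1+\log(6r))$, and Stages 2 and 3 of Algorithm~\ref{algdiscs} for
this single factor and $M=n^{1-\epsilon}$ finish the work in
$O(n\log n+n\log b)$ flops. We give two ways to find $r$ and $\tilde v$.

The first way is to approximate all roots of $p$ within $2^{-5\beta}$ by
Theorem~\ref{thpan}, select the real ones by (\ref{eqgap}), and multiply the
linear factors. The error is at most $r3^r2^{-5\beta}\le2^{-4\beta}$. The cost
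is $O(n\log^2n\,(\log^2n+\log d))$.

The second way uses the Chebyshev polynomial $T_N$, where $N$ is the least power
of two with $N\ge2^d(10\beta+2)$. At the real roots, $|T_N|\le1$. Write a
nonreal root as $\xi=(z+1/z)/2$ with $|z|>1$. Then
$2^{-d}\le|\Im\xi|\le|z|-1$, and so
\[|T_N(\xi)|\ge(|z|^N-1)/2\ge(2^{N2^{-d}}-1)/2\ge2^{10\beta}.\]
Hence $R=1/(1-2^{-5\beta}T_N)$ is within $2^{1-5\beta}$ of $1$ at the real
roots, and within $2^{1-5\beta}$ of $0$ at the others. The sums
$\sigma_k=\sum_jx_j^kR(x_j)$ are therefore within $2n2^{-5\beta}$ of the power
sums of $v$. Rounding $\sigma_0$ gives $r$, and Theorem~\ref{thpert}(i) gives
$\tilde v$.

To find these sums, compute $T_N\bmod p$ by $\log N=O(d)$ steps
$y\to2y^2-1\bmod p$. Then compute $V=p'R\bmod p$, which takes one modular
inversion. Comparing principal parts shows that
\[\frac Vp=\sum_j\frac{R(x_j)}{x-x_j}=\sum_{k\ge0}\sigma_kx^{-k-1}.\]
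The cost is $O(dn\log n+n\log^2n)=O(dn\log n)$.
\end{proof}

\subsection{Nonreal Roots at a Fixed Distance from the Real Axis}

\begin{theorem}\label{thfixed} ({\em Using Only the Leading Coefficients.})
Fix $d$. Suppose that (\ref{eqgap}) holds and that all roots lie in $D(0,1)$.
Put $P=(r+1)(b+\log n)$. Then the real roots can be approximated within $2^{-b}$
from $n$ and the $O(P)$ leading coefficients of $p$, in $O(P\log^3P)$ flops. The
implied constants depend on $d$.
\end{theorem}

\begin{proof}
The segment $[-1,1]$ and the set $E=\{x\in D(0,1):|\Im x|\ge2^{-d}\}$ are
disjoint and compact, and their union has a connected complement. By Runge's
theorem there is a polynomial $Q_0$, depending only on $d$, with
$|Q_0-1|\le1/16$ on $[-1,1]$ and $|Q_0|\le1/16$ on $E$. Define
\[S_L(y)=\sum_{l=L+1}^{2L+1}\binom{2L+1}{l}y^l(1-y)^{2L+1-l},\qquad
Q=S_L(Q_0).\]
If $|y|\le1/16$, then $|S_L(y)|\le4^L(17/256)^L\le2^{-L}$. Also
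$1-S_L(y)=S_L(1-y)$. Hence $\sigma_k=\sum_jx_j^kQ(x_j)$ is within $n2^{-L}$ of
the $k$th power sum of the real roots.

With $L=\lceil\log n\rceil+2$, rounding $\sigma_0$ gives $r$. With a suitable
$L=O(P)$, the sums $\sigma_1,\dots,\sigma_r$ give the real roots, by
Theorems~\ref{thpert} and \ref{thpan}, in $O(P\log^3P)$ flops.

The polynomial $Q$ has degree $O(P)$, and evaluation and interpolation give its
coefficients in $O(P\log^2P)$ flops. The $\sigma_k$ result from one convolution
of these coefficients with the first $O(P)$ power sums of all roots of $p$. We
read the latter from the formal logarithm of $x^np(1/x)/p_n$, truncated after
$O(P)$ terms. Only $O(P)$ leading coefficients of $p$ enter it.
\end{proof}

\begin{remark} (What Is Not Proved.)
Like the main bound of \cite{P14}, our bounds count exact arithmetic operations.
We make no claim about numerical stability or Boolean cost, for which see
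\cite{P02,SM16,M21}, and we prove no matching lower bound. We obtain no gain
when a constant fraction of the roots is real, as happens for the Chebyshev
polynomials, whose coefficients have $O(n)$ bits. The extension of \cite{P14}
to nonsymmetric matrices is not treated here.
\end{remark}

\end{document}
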